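# SQUARE-ROOT INEQUALITIES FOR A BERNOULLI TWO-ARMED BANDIT WITH A BETA ARM

Claude

*Autonomous unpublished manuscript*

Two independent Bernoulli arms are available for $n$ pulls. One has a beta prior with mean $m$ and weight $N$; the other has an arbitrary prior. Put $\varepsilon=N^{-1}(\min\{n,N\}\log n)^{1/2}$. Adding observations to the beta prior cannot lower the advantage of pulling that arm first if their proportion of successes exceeds $m$ by $600\varepsilon/[m(1-m)]$, and cannot raise it if the proportion falls short of $m$ by that amount. For $m$ bounded away from 0 and 1 and for large $n$ and $N$, the smallest margin that serves in both statements has exact order $\min\{1,\varepsilon\}$. The margin in Berry's fundamental inequalities has order $\min\{1,n/N\}$. For a beta arm, the stay-on-a-winner rule is also extended to runs that contain failures.

**1. Introduction and statement of the problem.** Two Bernoulli arms $\mathscr R$ and $\mathscr L$ have success probabilities $\rho$ and $\lambda$, which are independent with prior distributions $R$ and $L$. A procedure makes $n$ pulls, choosing each in the light of earlier results, and its worth is its expected number of successes. Write $m(R)$ for the mean of $R$, and $\sigma R$ and $\varphi R$ for the posteriors after a success and a failure. Let $W_n^{\mathscr R}(R,L)$ and $W_n^{\mathscr L}(R,L)$ be the greatest worths of procedures beginning with the indicated arm, and let $W_n$ be the larger of the two. The optimal first pull is determined by the sign of the advantage

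$$\Delta_n(R,L)=W_n^{\mathscr R}(R,L)-W_n^{\mathscr L}(R,L).$$

Suppose $R$ is beta with parameters $r,r'>0$, weight $N=r+r'$ and mean $m=r/N$. Add $a\ge0$ successes and $b\ge0$ failures, not necessarily integers, and put $p=a/(a+b)$. The problem is to find the $p$ for which the direction of the change in $\Delta_n$ is the same for every $L$ and every $a+b>0$.

The fundamental inequalities of Berry (1972, Theorems 4.1 and 5.1) say in this case that $\Delta_n$ does not decrease, or does not increase, according as

$$p\ge\frac{r+n-1}{N+n-1}\qquad\text{or}\qquad p\le\frac r{N+n-1}.\tag{1.1}$$

An interval of length $(n-1)/(N+n-1)$ is left undecided. Define

$$v=m(1-m),\qquad \ell=\min\{n,N\},\qquad \varepsilon=\varepsilon(N,n)=\frac{\sqrt{\ell\log n}}N .$$

Theorem 5.1 below reaches the same conclusions under the conditions

$$p\ge m+600\,\varepsilon/v\qquad\text{or}\qquad p\le m-600\,\varepsilon/v.\tag{1.2}$$

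For fixed $m$, the length of the undecided interval is thereby multiplied by a factor of order $(\log n/\ell)^{1/2}$. When $n=N$, for example, (1.1) leaves about half of all proportions undecided, while the fraction left by (1.2) tends to zero. Theorem 6.1 shows that $\min\{1,\varepsilon\}$ is the best possible order for a common margin when $m$ is bounded away from 0 and 1 and $\ell$ is large. The constant 600 has not been optimized, so (1.2) improves on (1.1) only when $\ell/\log n$ is large.

The conditions (1.1) guard against $n-1$ successes or failures in a row. Discarding such improbable runs easily gives inequalities with a small additive error. Such inequalities do not determine the sign of the change in $\Delta_n$, which might be smaller than the error. The main work is to show that, for small $\varepsilon$, a strictly optimal beta arm stays optimal to the end with probability at least a fixed power of $1/n$, whatever $L$ may be.

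Berry and Fristedt (1985) and Yu (2011) extend the monotonicity of the advantage to other discount sequences and other families of distributions, for priors whose order is preserved by sampling. The priors compared under (1.2) can have posterior means in either order after further pulls. Gittins and Wang (1992) and Yu (2011) show that an index or a worth decreases with the prior weight at a fixed mean. Yu's result is used in Section 4, but it does not carry over to the difference of two worths. I know of no earlier result that reduces the order of the gap in (1.1) for arbitrary $L$.

The scale $(\log n/N)^{1/2}$ is familiar from confidence bounds and one-armed indices; see Lai (1987), Lattimore (2016) and Kaufmann (2018). Those papers concern indices and regret. Part (ii) of Theorem 6.1 is an elementary estimate of the same kind.

Berry's Conjecture B concerns the sign of $\Delta_n$ for mutually conjugate priors. Joshi (1975) published a proof, but Yu (2011) lists the conjecture as open. It is neither used nor settled here. Theorem 7.2 gives its conclusion for beta priors with a margin.

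**2. The initial distributions.** This section collects two estimates for the sequence of results on one arm. A beta distribution is identified with its pair of parameters $x=(r,r')$, and $|x|=r+r'$. Unless otherwise specified, $N,m,v,\ell,\varepsilon$ refer to $x$ and $n$. The unit mass at $c$ is $\delta_c$. As in Berry (1972), $z^+=\max\{z,0\}$ and $z^-=\min\{z,0\}$.

The function $\varepsilon(N,n)$ is nonincreasing in $N$ and nondecreasing in $n$, and $N\varepsilon^2\le\log n$. Moreover,

$$N\ge1\quad\text{and}\quad 1/N\le2\varepsilon\qquad\text{whenever } n\ge2 \text{ and } \varepsilon\le\tfrac12 .\tag{2.1}$$

Indeed, $N<1$ gives $\varepsilon>\sqrt{\log2}$, and $N\ge1$ gives $N\varepsilon\ge\sqrt{\log 2}$.

Let $S_i$ be the number of successes in the first $i$ pulls on $\mathscr R$, let $X_i=(S_i,i-S_i)$, and let $M_i$ be the posterior mean after those pulls.

LEMMA 2.1. *Suppose $R$ is beta with weight at least $N$. Then $E(M_i-M_0)^2\le\ell/(4N^2)$ for $i\le n$. For $n\ge2$, $i\le n$ and $t\ge1$,*

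$$P\Big(\max_{j\le n}(M_j-M_0)\ge t\varepsilon\Big)\le n^{-2t^2},\qquad E(M_i-M_0-t\varepsilon)^+\le\varepsilon n^{-2t^2}.$$

*The same bounds hold for deviations below $M_0$.*

PROOF. The $M_j$ form a martingale. Given the past, its $j$th increment has two values at most $1/(N+j)$ apart, and $\sum_{j=1}^n(N+j)^{-2}\le\ell/N^2$. This gives the variance bound. The maximal form of Hoeffding's (1963) inequality for martingales gives the probability bound. Integrating it gives the last bound, since $\int_t^\infty n^{-2s^2}ds\le n^{-2t^2}/(4t\log n)$. □

LEMMA 2.2. *Let $B_j$ count the successes in $j$ independent trials with success probability $m\in(0,1)$. For an integer $h\ge1$ and $0<d\le1-m$,*

$$P\big(B_j-jm\ge jd-\sqrt h\ \text{ for all } j\le h\big)\ge\exp(-1-2hd^2/v).$$

PROOF. This is the usual change of measure. Call the probability $q$. Under success probability $m+d$ the event has probability at least $\frac34$, by Kolmogorov's inequality. The relative entropy of the new law of the $h$ trials with respect to the old is at most $hd^2/v$. Passing to the indicator of the event cannot increase relative entropy, so $\frac34\log(1/q)-\log2\le hd^2/v$. □

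**3. The function $\Delta_n$.** This section compares the advantages under two priors for $\mathscr R$. Three facts are taken from Berry (1972). The first is his recursion (3.7)–(3.8): $\Delta_1(R,L)=m(R)-m(L)$, and for $n\ge2$,

$$\begin{aligned}\Delta_n(R,L)={}&m(R)\Delta_{n-1}^+(\sigma R,L)+(1-m(R))\Delta_{n-1}^+(\varphi R,L)\\&+m(L)\Delta_{n-1}^-(R,\sigma L)+(1-m(L))\Delta_{n-1}^-(R,\varphi L).\end{aligned}\tag{3.1}$$

Terms of probability zero are omitted. By induction, $|\Delta_n|\le1$.

The second, contained in his Theorem 5.1, is that $\Delta_n((r,r'),L)$ is nondecreasing in $r$ and nonincreasing in $r'$, and that for general $R$,

$$\Delta_n(\sigma R,L)\ge\Delta_n(\varphi R,L).\tag{3.2}$$

The third is the stay-on-a-winner rule, his Theorem 6.2: for $n\ge2$,

$$\Delta_n(R,L)>0\quad\text{implies}\quad\Delta_{n-1}(\sigma R,L)>0.\tag{3.3}$$

For a pair $\alpha$ of success and failure counts, let $R_\alpha$ be the corresponding posterior. Define the event

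$$A=\{\Delta_{n-i}(R_{X_i},L)>0\ \text{ for } 1\le i\le n-1\}.$$

On $A$, the right arm remains strictly optimal at every stage after the first. The next lemma is obtained by iterating a decomposition like Berry's (5.16).

LEMMA 3.1. *Let $R$ and $\tilde R$ give positive mass to $(0,1)$, and put $f(\alpha)=m(\tilde R_\alpha)-m(R_\alpha)$. With expectations taken under $R$,*

$$\Delta_n(\tilde R,L)-\Delta_n(R,L)\le n\sum_{i=0}^{n-1}Ef^+(X_i),\tag{3.4}$$

$$\Delta_n(\tilde R,L)-\Delta_n(R,L)\ge E[f^+(X_{n-1});A]+n\sum_{i=0}^{n-1}Ef^-(X_i).\tag{3.5}$$

PROOF. Consider count pairs $\alpha,\beta$ for the two arms that have positive probability and satisfy $|\alpha|+|\beta|<n$. Put

$$d(\alpha,\beta)=\Delta_{n-|\alpha|-|\beta|}(R_\alpha,L_\beta).$$

Define $\tilde d$ in the same way from $\tilde R$, and let $e=\tilde d-d$. Let $P(\alpha,\alpha')$ and $Q(\beta,\beta')$ be the one-pull transition probabilities under $R$ and $L$. For $|\alpha|+|\beta|<n-1$, (3.1) gives

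$$\begin{aligned}e(\alpha,\beta)={}&\sum_{\alpha'}P(\alpha,\alpha')(\tilde d^+-d^+)(\alpha',\beta)\\&+\sum_{\beta'}Q(\beta,\beta')(\tilde d^--d^-)(\alpha,\beta')+f(\alpha)\kappa(\alpha,\beta),\end{aligned}\tag{3.6}$$

where $\kappa(\alpha,\beta)=\tilde d^+(\alpha+(1,0),\beta)-\tilde d^+(\alpha+(0,1),\beta)$. By (3.2), $0\le\kappa\le1$. For $|\alpha|+|\beta|=n-1$ we have $e=f\kappa$ with $\kappa=1$.

At each $(\alpha,\beta)$ choose $\theta\in[0,1]$ with $\tilde d^+-d^+=\theta e$. Then $\tilde d^--d^-=(1-\theta)e$. Define $\omega(0,0)=1$ and, elsewhere,

$$\omega(\alpha,\beta)=\theta(\alpha,\beta)\sum_{\alpha'}\omega(\alpha',\beta)P(\alpha',\alpha)+(1-\theta(\alpha,\beta))\sum_{\beta'}\omega(\alpha,\beta')Q(\beta',\beta).$$

Repeated substitution in (3.6) yields

$$e(0,0)=\sum_{\alpha,\beta}\omega(\alpha,\beta)f(\alpha)\kappa(\alpha,\beta).\tag{3.7}$$

By induction on $|\alpha|+|\beta|$, the weight $\omega(\alpha,\beta)$ is at most the probability of $\alpha$ in $|\alpha|$ right pulls times the probability of $\beta$ in $|\beta|$ left pulls. Indeed, each of the two sums defining it obeys this bound. Consequently

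$$\sum_\beta\omega(\alpha,\beta)\le nP(X_{|\alpha|}=\alpha),\tag{3.8}$$

and (3.4) follows.

For (3.5), redefine $\theta(\alpha,0)$ to be 1 if $d(\alpha,0)>0$ and 0 otherwise. At these points $\tilde d^+-d^+\ge\theta e$, and they never occur in the second sum of (3.6). With the new weights, therefore, (3.7) holds with $\ge$ in place of equality, and (3.8) remains true. Also $\omega(\alpha,0)=P(X_{n-1}=\alpha,\ A)$ when $|\alpha|=n-1$. Keep the positive terms at these points, discard the other positive terms, and bound the negative terms by (3.8). □

The next lemma concerns the one-armed problem of Bradt, Johnson and Karlin (1956).

LEMMA 3.2. *If $0<c\le c'<1$ and $1\le j\le n$, then*

$$\Delta_j(\delta_{c'},L)\ge c'-c+\min\{\Delta_n(\delta_c,L),\ n\Delta_n(\delta_c,L)\}.$$

PROOF. Let $U_n(c)=W_n^{\mathscr L}(\delta_c,L)-nc$ and $U_0=0$. Then $U_n(c)$ is the maximum of $E[(\lambda-c)\tau]$, where $\tau\ge1$ counts the left pulls, over procedures that begin with $\mathscr L$ and ignore the results on $\mathscr R$. Hence $U_n$ is nondecreasing in $n\ge1$, and $U_n(c')\le U_n(c)-(c'-c)$. By induction $W_n(\delta_c,L)=nc+U_n^+(c)$, so

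$$\Delta_n(\delta_c,L)=U_{n-1}^+(c)-U_n(c).$$

In particular, $\Delta_j(\delta_{c'},L)\ge-U_j(c')\ge c'-c-U_n(c)$.

It remains to bound $-U_n(c)$ from below. A procedure for $n-1$ pulls can be extended by pulling the arm used at a uniformly chosen earlier stage. Thus $(n-1)W_n\ge nW_{n-1}$, and so $U_{n-1}^+\le(1-1/n)U_n^+$. If $U_n(c)\le0$, it follows that $-U_n(c)=\Delta_n(\delta_c,L)$. Otherwise

$$n\Delta_n(\delta_c,L)\le-U_n(c)<0.\qquad\square\tag{3.9}$$

LEMMA 3.3. *Let $n\ge2$, and let $x$ and $y$ be beta with weights at least $N$. If $\Delta_n(x,L)>0$ and $m(y)\ge m(x)+5\varepsilon(N,n)$, then $\Delta_j(y,L)\ge\Delta_n(x,L)$ for $1\le j\le n$.*

PROOF. Put $c=m(x)+2\varepsilon$ and $c'=m(y)-2\varepsilon$. Apply (3.5) with $(R,\tilde R)=(x,\delta_c)$ and (3.4) with $(R,\tilde R)=(y,\delta_{c'})$. By Lemma 2.1 with $t=2$,

$$\Delta_n(\delta_c,L)\ge\Delta_n(x,L)-\varepsilon n^{-6},\qquad\Delta_j(y,L)\ge\Delta_j(\delta_{c'},L)-\varepsilon n^{-6}.$$

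Since $c'-c\ge\varepsilon$, Lemma 3.2 gives $\Delta_j(y,L)\ge\Delta_n(x,L)+\varepsilon-(n+1)\varepsilon n^{-6}$. □

**4. Inequalities in $n$.** This section bounds the effect of the number of remaining pulls. Neither bound contains a logarithm, which is essential in Section 5.

THEOREM 4.1. *For every beta $x$, every $L$ and every $n\ge1$,*

$$m(L)>m+\frac{\sqrt{n-1}}{2N}\quad\text{implies}\quad\Delta_n(x,L)<0.$$

REMARK. Berry's Theorem 6.3 has $(n-1)(1-m)/(N+n-1)$ in place of $\sqrt{n-1}/(2N)$. The convexity and monotonicity established at the start of the proof are known (Yu (2011)). A short argument is included to cover arbitrary $L$.

PROOF OF THEOREM 4.1. For $0\le u\le1$ put $g_j(u;N,L)=W_j((Nu,N-Nu),L)$, with point masses understood at $u=0$ and $u=1$. Define

$$T_Ng(u)=ug(u_1)+(1-u)g(u_0),\qquad u_1=\frac{Nu+1}{N+1},\quad u_0=\frac{Nu}{N+1}.$$

Then $g_0=0$, and $g_j(u;N,L)$ is the larger of

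$$u+T_N[g_{j-1}(\cdot\,;N+1,L)](u)$$

and

$$m(L)+m(L)g_{j-1}(u;N,\sigma L)+(1-m(L))g_{j-1}(u;N,\varphi L).$$

If $g$ is convex with slopes in $[0,j]$, so is $T_Ng$, because its right derivative is

$$g(u_1)-g(u_0)+\frac N{N+1}\big[ug'(u_1)+(1-u)g'(u_0)\big].$$

For convex $g$ we also have $T_Ng\ge T_{N'}g\ge g$ when $N'\ge N$, since increasing $N$ contracts $u_0$ and $u_1$ toward their mean $u$. By induction, $g_j$ is convex in $u$ with slopes in $[0,j]$, and is nonincreasing in $N$.

Let $g=g_{n-1}(\cdot\,;N,L)$. Monotonicity in $N$ gives $W_n^{\mathscr R}\le u+T_Ng(u)$. Ignoring the result of the first pull gives $W_n^{\mathscr L}\ge m(L)+g(u)$. Hence

$$\Delta_n((Nu,N-Nu),L)\le u-m(L)+(T_Ng-g)(u).\tag{4.1}$$

The last term may be large at some points, but its integral is small. For $\psi(u)=(u-c)^+$,

$$(T_N\psi-\psi)(u)\le\begin{cases}c\,(u-c+(1-c)/N)^+,&u\le c,\\ (1-c)\,(c-u+c/N)^+,&u\ge c.\end{cases}$$

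The integral of this bound is at most $c(1-c)/(2N^2)\le1/(8N^2)$. Now $g$ is an affine function plus a mixture of such functions $\psi$ of total mass at most $n-1$, and $T_N$ fixes affine functions. Therefore

$$\int_0^1(T_Ng-g)\,du\le\frac{n-1}{8N^2}.$$

Suppose $\Delta_n(x,L)\ge0$ and $m<m(L)$. By monotonicity in $r$ and $r'$, the left side of (4.1) is nonnegative for all $u\in[m,m(L))$. Integrating over this interval gives $(m(L)-m)^2/2\le(n-1)/(8N^2)$. □

The next theorem says that the loss of $k$ remaining pulls is made good by turning $2\sqrt k$ prior failures into successes.

THEOREM 4.2. *Let $j,k\ge1$ be integers, let $s=2\sqrt k$, and let $x=(r,r')$ be beta with $r'>s$. For every $L$,*

$$\Delta_{j+k}(x,L)\le\Delta_j(x+(s,-s),L).$$

PROOF. Put $c=m+s/N$. For $j=1$ the assertion is $\Delta_{k+1}(x,L)\le c-m(L)$.

Suppose first that $\Delta_{k+1}(x,L)>0$. Dropping the nonpositive terms of (3.1) repeatedly, and then using Lemma 2.1, gives

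$$\Delta_{k+1}(x,L)\le E(M_k-m(L))^+\le(m-m(L))^++\frac{\sqrt k}{2N}.$$

By Theorem 4.1, $(m-m(L))^+\le m-m(L)+\sqrt k/(2N)$, which settles this case.

For the other case it suffices to show that $\Delta_i^-(x,L)\le c-m(L)$ for all $L$ and all $i\le k+1$. This is clear if $i=1$ or $m(L)\le c$. Otherwise $m(L)>m(\sigma x)+\sqrt k/(2N)$, so by Theorem 4.1 the first two terms of (3.1) for $\Delta_i(x,L)$ vanish. By induction on $i$, the remaining two sum to at most

$$m(L)[c-m(\sigma L)]+(1-m(L))[c-m(\varphi L)]=c-m(L).$$

Now use induction on $j$. Expand $\Delta_{j+1+k}(x,L)$ by (3.1) and apply the induction hypothesis to each term. The result is the expansion of $\Delta_{j+1}(x+(s,-s),L)$, except that its first two weights are $m,1-m$ instead of $c,1-c$. By (3.2), replacing $m$ by $c$ cannot decrease the sum. □

**5. Fundamental inequalities.** In this section $y=x+(a,b)$, where $a,b\ge0$, $k=a+b>0$ and $p=a/k$.

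THEOREM 5.1. *The following statements hold for every beta $x$, every distribution $L$ on $[0,1]$ and every $n\ge2$:*

$$J(n):\quad\Delta_n(y,L)\ge\Delta_n(x,L)\qquad\text{if}\quad p\ge m+600\,\varepsilon/v;$$

$$K(n):\quad\Delta_n(y,L)\le\Delta_n(x,L)\qquad\text{if}\quad p\le m-600\,\varepsilon/v.$$

The proof begins with the positive parts. Consider these assertions, each made for all $x$, $(a,b)$ and $L$:

$$J^+(n):\quad\Delta_n^+(y,L)\ge\Delta_n^+(x,L)\qquad\text{if}\quad p\ge m+125\,\varepsilon/v;$$

$$K^+(n):\quad\Delta_n^+(y,L)\le\Delta_n^+(x,L)\qquad\text{if}\quad p\le m-500\,\varepsilon/v.$$

Both are true for $n=1$, where $\varepsilon=0$. The next three lemmas form the induction step. Put $w=250\,\varepsilon/v$.

LEMMA 5.1. *Let $n\ge2$, and assume $J^+(j)$ for all $j<n$. Suppose $\Delta_n(x,L)>0$, $1\le i<n$, and*

$$S_i-im\ge4\sqrt i+iw.\tag{5.1}$$

*Then $\Delta_{n-i}(x+X_i,L)\ge\Delta_n(x,L)$.*

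PROOF. If $i>N$, then $M_i-m=(S_i-im)/(N+i)\ge w/2\ge5\varepsilon$, and Lemma 3.3 applies.

Let $i\le N$ and $s=2\sqrt i$. Since $S_i\le i$, (5.1) forces $\varepsilon\le v/250$. Since $i\le\ell$, we have $s/N\le3\varepsilon<v/2$. Thus $z=x+(s,-s)$ is a beta distribution with $m(z)(1-m(z))\ge v/2$. By Theorem 4.2,

$$\Delta_{n-i}(z,L)\ge\Delta_n(x,L)>0.$$

The pair $x+X_i$ is obtained from $z$ by adding $(S_i-s,\ i-S_i+s)$. The proportion of successes in this addition is at least $m+s/i+w\ge m(z)+w$. Hence $J^+(n-i)$ applies at $z$ and completes the proof. □

LEMMA 5.2. *Let $n\ge2$, and assume $J^+(j)$ for all $j<n$. If $R=x$, $\Delta_n(x,L)>0$ and $\varepsilon\le v/100$, then*

$$P(A)\ge n^{-29000/v^2}.$$

PROOF. Call $i$ *good* if $S_i=i$ or (5.1) holds. By (3.3) and Lemma 5.1, the right arm is strictly optimal after any good number $i<n$ of pulls.

Put $u=1-m$ if $w>(1-m)/4$, and $u=w$ otherwise. In both cases $100\varepsilon\le u\le1$. Let $i_0=\lceil12N\varepsilon/u\rceil$. By (2.1),

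$$i_0\le14N\varepsilon/u\le N.$$

Let $G$ be the event that every $i\le\min\{i_0,n-1\}$ is good. If $i_0\ge n-1$, then $G\subset A$. If $i_0<n-1$, then on $G$,

$$M_{i_0}-m\ge\frac{i_0u}{2N}\ge6\varepsilon.$$

By Lemma 2.1, the posterior mean then stays above $m+5\varepsilon$ to the end with conditional probability at least $1-n^{-2}$, and Lemma 3.3 shows that $A$ occurs. In either case $P(A)\ge\frac34P(G)$.

In estimating $P(G)$ we use $\log(1/m)\le(1-m)/m$ and

$$N\varepsilon w\le250\,v^{-1}\log n.\tag{5.2}$$

*Case 1: $w>(1-m)/4$.* A run of $i_0$ successes has probability at least $m^{i_0}$. Hence

$$-\log P(G)\le\frac{14N\varepsilon}m\le\frac{56N\varepsilon w}v\le\frac{14000\log n}{v^2}.$$

*Case 2: $w\le(1-m)/4$.* It is enough to bound the probability of $G$ for independent trials with success probability $m$. To see this, generate both sequences from the same uniform variables, with success thresholds $m$ and $M_{i-1}$. As long as the independent sequence has only good indices, its success count is at least $im$. By induction the beta sequence then has at least as many successes, and $M_i\ge m$.

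For the independent sequence write $H_i=B_i-im$. Require first that the initial $h_0=\lceil144/(1-m)^2\rceil$ trials all succeed. This has probability at least $e^{-145/v}$, and it gives

$$H_h\ge8\sqrt h+hw\tag{5.3}$$

for $h=h_0$.

Next, for each $h=h_0,2h_0,4h_0,\dots$ less than $\min\{i_0,n-1\}$, require

$$H_{h+j}-H_h\ge j\big(w+5/\sqrt h\big)-\sqrt h\qquad(1\le j\le h).\tag{5.4}$$

Together, (5.3) and (5.4) give

$$H_{h+j}\ge7\sqrt h+(h+j)w,\qquad H_{2h}\ge12\sqrt h+2hw.$$

Since $7>4\sqrt2$ and $12>8\sqrt2$, every index in the block is good, and (5.3) holds at $2h$. These requirements therefore imply $G$.

Because $w+5/\sqrt h<1-m$, Lemma 2.2 shows that (5.4) has probability at least $\exp[-(4hw^2+101)/v]$. The blocks are independent, there are at most $\log_2n$ of them, and their lengths sum to at most $2i_0$. Also $i_0w^2\le14N\varepsilon w$. By (5.2) and $v\le\frac14$,

$$-\log P(G)\le\frac{145+101\log_2n+8i_0w^2}v\le\frac{28100\log n}{v^2}.$$

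In both cases the factor $\frac34$ is absorbed by the stated exponent. □

LEMMA 5.3. *$J^+(n)$ and $K^+(n)$ hold for all $n\ge1$.*

PROOF. Let $n\ge2$, and assume $J^+(j)$ for all $j<n$.

For $J^+(n)$ we may suppose $\Delta_n(x,L)>0$. Since $p\le1$, we have $\varepsilon\le v/125$. Put $t=125/v$, and use Lemma 3.1 with $R=x$ and $\tilde R=y$. Then

$$f(X_i)=c_iD_i,\qquad c_i=\frac k{N+k+i},\qquad D_i=p-M_i.$$

By the hypothesis on $p$, (2.1) and Lemma 5.2,

$$D_0\ge t\varepsilon,\qquad c_0/n\le c_i\le c_0\quad(i<n),\qquad P(A)\ge n^{-1.9t^2}.\tag{5.5}$$

Lemma 2.1 gives $P(D_{n-1}<\varepsilon)\le n^{-2(t-1)^2}$ and $ED_i^-\ge-\varepsilon n^{-2t^2}$. Therefore (3.5) yields

$$\Delta_n(\tilde R,L)-\Delta_n(R,L)\ge\frac{c_0\varepsilon}n\Big[n^{-1.9t^2}-n^{-2(t-1)^2}-n^{3-2t^2}\Big].\tag{5.6}$$

As $t\ge500$, each subtracted term is less than half the first term. This proves $J^+(n)$.

For $K^+(n)$ we may suppose $\Delta_n(y,L)>0$. Since $p\ge0$, we have $\varepsilon\le v/500$. If $k>N$, then $m-m(y)\ge(m-p)/2\ge5\varepsilon$, and Lemma 3.3 applies with $x$ and $y$ interchanged.

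If $k\le N$, then $m/2\le m(y)\le m$, so $m(y)(1-m(y))\ge v/2$. Use Lemma 3.1 with $R=y$ and $\tilde R=x$, so that $A$ and $M_i$ now refer to $y$. Lemma 5.2 applies at $y$ and gives $P(A)\ge n^{-116000/v^2}$. This time

$$f(X_i)=c_iD_i,\qquad c_i=\frac k{N+i},\qquad D_i=M_i-p,$$

and $D_0=N(m-p)/(N+k)\ge250\,\varepsilon/v$. Thus (5.5) holds with $t=250/v$, and (5.6) follows as before. □

PROOF OF THEOREM 5.1. Either hypothesis forces $\varepsilon\le v/600$. Let $z$ be $\sigma x$ or $\varphi x$. By (2.1), $|m(z)-m|\le2\varepsilon$, and hence $m(z)(1-m(z))\ge0.99v$. Also $\varepsilon(N+1,j)\le\varepsilon$ for $j\le n$, and

$$2\varepsilon+\frac{500\,\varepsilon}{0.99v}\le\frac{600\,\varepsilon}v.$$

Thus $J^+(j)$, or respectively $K^+(j)$, applies at $z$ with the addition $(a,b)$ for every $j\le n$.

Keep $x$ and $y$ fixed. We show by induction on $j\le n$ that $\Delta_j(y,L)-\Delta_j(x,L)$ has the asserted sign for every $L$. For $j=1$ the difference is $m(y)-m$, which has that sign. For $j\ge2$, use (3.6) at $\alpha=\beta=0$, with $j$ pulls, $R=x$ and $\tilde R=y$. The first sum has the required sign by the preceding paragraph. The second has it by the induction hypothesis. The last term is a nonnegative multiple of $m(y)-m$. □

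**6. Fundamental inequalities; sharpness.** This section shows that the common margin in Theorem 5.1 cannot be of smaller order.

THEOREM 6.1. *Let $0<\eta<\frac12$ and $c=\eta/50$. There is an $n_0$, depending only on $\eta$, such that the following hold whenever $x$ is beta, $\eta\le m\le1-\eta$ and $\ell\ge n_0$. Write $y_k=x+(kp,\,k-kp)$.*

(i) *If $p=m-c\sqrt{\ell\log\ell}/N$ and $L=\frac12\delta_0+\frac12\delta_p$, then $\Delta_n(y_k,L)>\Delta_n(x,L)$ for all large $k$.*

(ii) *If $n\ge N^2$, $p=m+c\min\{1,\varepsilon\}$ and $L=\delta_p$, then $\Delta_n(y_k,L)<\Delta_n(x,L)$ for all large $k$.*

REMARK. If $n\le N^2$, then $\log\ell\ge\frac12\log n$. So in every case covered by the theorem, one of the two conclusions of Theorem 5.1 fails at a distance of at least $\frac12c\min\{1,\varepsilon\}$ from $m$. A margin of 1 is trivially sufficient. The smallest common margin therefore has order $\min\{1,\varepsilon\}$, with constants depending only on $\eta$. It is not claimed that each one-sided margin has this order for all $n$ and $N$.

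PROOF OF THEOREM 6.1. By Lemma 3.1, $\Delta_n(y_k,L)\to\Delta_n(\delta_p,L)$ as $k\to\infty$. The limit is $p/2$ in (i) and 0 in (ii). Put $\gamma=|p-m|$. Throughout, $n_0$ is taken large in terms of $\eta$.

By the normal approximation to the beta distribution, $P(\rho\ge m)$ and $P(\rho\le m)$ are both at least $\frac13$. Condition on one of these events and apply Lemma 2.2 to successes or to failures. Since $v\ge\eta/2$, for $0<d\le\eta$ and either sign,

$$P\big(\pm(S_h-hm)\ge hd-\sqrt h\big)\ge\tfrac19\exp(-4hd^2/\eta).\tag{6.1}$$

(i) Here $\sqrt\ell/N\le\gamma\le(\log\ell/\ell)^{1/2}$ and $p\ge\eta/2$. Take $h=\lfloor\ell/2\rfloor$ and $d=5N\gamma/h$. Then $d\le\eta$, $hd^2\le75c^2\log\ell$, and $hd-\sqrt h\ge4N\gamma$. Since $N+h\le2N$, (6.1) gives

$$P(M_h\le p-\gamma)\ge\tfrac19\ell^{-1/8}.\tag{6.2}$$

Fix a nonrandomized optimal procedure for $(x,L)$. Let $\tau$ be its number of left pulls, and let $q=P(\tau\ge1)$.

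*Case 1: $q\ge\ell^{-1/3}$.* Pull $\mathscr L$ first and store the result. Then imitate the optimal procedure, using the stored result for its first left pull, until $n$ pulls have been made. If $\tau\ge1$, the two procedures make the same pulls. If $\tau=0$, the last right pull is replaced by a left pull. The event $\{\tau=0\}$ depends only on the first $n-1$ right results. Hence

$$\Delta_n(x,L)\le W_n-W_n^{\mathscr L}\le E[\rho-p/2;\ \tau=0]=\frac p2+\gamma-E[\rho-p/2;\ \tau\ge1].$$

The last expectation is at least $mq/2-E|\rho-m|\ge\frac12\eta\ell^{-1/3}-\ell^{-1/2}$, which exceeds $\gamma$. So $\Delta_n(x,L)<p/2$.

*Case 2: $q<\ell^{-1/3}$.* The number $\tau$ is determined by the left results and the first $n-1$ right results. Since $\lambda\le m$, the Cauchy–Schwarz inequality and Lemma 2.1 give

$$W_n-nm=E[(\lambda-\rho)\tau]\le E[(m-M_{n-1})\tau]\le n\gamma\sqrt q.$$

For comparison, pull $\mathscr L$ once and then $\mathscr R$ $h$ times. Finish on $\mathscr L$ if the first pull succeeded and $M_h\le p-\gamma$, and on $\mathscr R$ otherwise. A left success reveals that $\lambda=p$. By (6.2) and $n-1-h\ge n/3$,

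$$W_n^{\mathscr L}\ge\frac p2+(n-1)m+\frac\eta{108}\,n\gamma\,\ell^{-1/8}.$$

Therefore

$$\Delta_n(x,L)\le\frac p2+n\gamma\Big(\ell^{-1}+\ell^{-1/6}-\frac\eta{108}\ell^{-1/8}\Big)<\frac p2.$$

(ii) Take $h=\lceil N\rceil$ and $d=5\gamma$. Then $d\le\eta$, $hd^2\le50c^2\log n$, and $hd-\sqrt h\ge4h\gamma$. Since $N+h\le 2h$, (6.1) gives $P(M_h\ge p+\gamma)\ge\frac19n^{-1/8}$. Pull $\mathscr R$ $h$ times, then finish on $\mathscr R$ if this event occurs and on $\mathscr L$ otherwise. As $h\le2\sqrt n$,

$$W_n^{\mathscr R}-np\ge-h\gamma+\tfrac19(n-h)\gamma n^{-1/8}>0.$$

By (3.9) with the arms interchanged, $\Delta_n(x,\delta_p)>0$. □

Berry's Conjecture C would give $K(n)$ with no margin. His note added in proof reports a counterexample, and suggests that the conjecture may hold under the extra condition $\Delta_n(y,L)\le0$. The following example shows that this condition does not remove the need for a margin.

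Let $n=4$ and $L=(4\delta_0+\delta_{1/2}+\delta_1)/6$. In the notation of Lemma 3.2, $U_j(\frac12)=(j-4)/12$, attained by leaving $\mathscr L$ at its first failure. Thus $\Delta_j(\delta_{1/2},L)$ is positive for $j\le3$ and zero for $j=4$.

Take $x=(r,r)$ with $r$ large. By continuity, after an initial right pull it is optimal to stay on $\mathscr R$, so $W_4^{\mathscr R}=2$. Starting with $\mathscr L$ and leaving at its first failure is also worth 2. That procedure can be strictly improved: a success followed by a failure reveals $\lambda=\frac12$, and if $\mathscr R$ then fails, it is better to return to $\mathscr L$. Hence $\Delta_4((r,r),L)$ is negative for large $r$ and tends to 0, so it is not nonincreasing in $r$. The same example contradicts the conjecture of Chernoff in the form quoted in Berry's Section 6, since $\Delta_4(\delta_{1/2},L)=0$.

**7. Three applications.** The first application extends (3.3) to runs that contain failures. It consists of Lemmas 5.1 and 5.2, whose induction hypothesis has now been proved.

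THEOREM 7.1. *Let $x$ be beta, $L$ arbitrary, $n\ge2$ and $\Delta_n(x,L)>0$. If $i$ pulls on $\mathscr R$, where $1\le i<n$, yield at least $im+4\sqrt i+250\,i\varepsilon/v$ successes, then $\mathscr R$ is strictly optimal for the next pull. If $\varepsilon\le v/100$, then every optimal procedure makes all $n$ pulls on $\mathscr R$ with probability at least $n^{-29000/v^2}$.*

The second gives sufficient conditions for optimality when both priors are beta. They bear the same relation to Berry's Theorems 8.1 and 8.2 as (1.2) does to (1.1).

THEOREM 7.2. *Let $n\ge2$, let $x$ and $y$ be beta with $|y|\ge|x|=N$, and put*

$$B=600\Big(1-\frac N{|y|}\Big)\frac\varepsilon v.$$

*If $m(x)-m(y)\ge B$, then $\Delta_n(x,y)\ge0$. If $m(y)-m(x)\ge B$, then $\Delta_n(x,y)\le0$.*

PROOF. We compare with $\Delta_n(y,y)=0$, and may suppose $x\ne y$. If $y-x$ has a negative coordinate, its other coordinate is positive. Monotonicity in $r$ and $r'$ then shows that the arm with the larger mean is optimal. Otherwise $y=x+(a,b)$ as in Section 5, and $m(y)-m=(1-N/|y|)(p-m)$. Apply Theorem 5.1 with $L=y$. □

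The third carries Theorem 5.1 over to smooth modifications of beta priors, at the cost of a fixed number of successes.

THEOREM 7.3. *Let $g$ be positive and differentiable on $(0,1)$, with $\rho(1-\rho)|g'(\rho)|\le s\,g(\rho)$. Let $R^{r,r'}$ have density proportional to $\rho^{r-1}(1-\rho)^{r'-1}g(\rho)$, where $r,r'>s$. Put $N=r+r'$, $m_\pm=(r\pm s)/N$ and $v_\pm=m_\pm(1-m_\pm)$. For $n\ge2$, every $L$, and $a,b\ge0$ with $a+b>0$,*

$$\Delta_n(R^{r+a,r'+b},L)\ge\Delta_n(R^{r,r'},L)\qquad\text{if}\quad\frac{a-2s}{a+b}\ge m_++\frac{600\,\varepsilon}{v_+},$$

$$\Delta_n(R^{r+a,r'+b},L)\le\Delta_n(R^{r,r'},L)\qquad\text{if}\quad\frac{a+2s}{a+b}\le m_--\frac{600\,\varepsilon}{v_-}.$$

PROOF. If $d\tilde R/dR$ is nondecreasing, then $f\ge0$ in Lemma 3.1, so $\Delta_n(\tilde R,L)\ge\Delta_n(R,L)$. The hypothesis on $g$ therefore gives

$$\Delta_n((r-s,r'+s),L)\le\Delta_n(R^{r,r'},L)\le\Delta_n((r+s,r'-s),L),$$

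and the same holds at $(r+a,r'+b)$. For the first assertion, apply $J(n)$ at $(r+s,r'-s)$ with the addition $(a-2s,b+2s)$. For the second, apply $K(n)$ at $(r-s,r'+s)$ with the addition $(a+2s,b-2s)$. In each case the stated condition makes both coordinates of the addition nonnegative. □
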